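# Which Equivariant Linear Layers on Point Clouds Are Convolutional? A Characterization and a Sharp Band-Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Poulenard, Ovsjanikov and Guibas gave an explicit equivalence between steerable convolution and $\mathrm{SE}(3)$ group convolution, and left open whether equivariant linear layers on point clouds are always convolutional. We study this question for compositions of convolutions of any depth and width, without non-linearities, whose features have type at most $L$. Approximation is uniform on compact families of clouds with $n$ distinct points.

For $L\ge720$ and kernels of unrestricted radius, we determine exactly which continuous equivariant linear layers can be approximated. There is one obstruction: on a cloud with a symmetry axis of order at least $2L+2$, high-frequency signals cannot detect the points on the axis. In its absence, a band-limit independent of $n$ gives every layer with input and output types at most $L$. In its presence, even scalar layers are expensive. For $n\ge4$, every graph Laplacian with a non-constant radial weight needs $L\ge\lceil n/2\rceil-1$. For $n\ge1441$, this exact band-limit suffices for all scalar layers. We also give sufficient band-limits for kernels of bounded radius. The main step is a classification of the linear maps that intertwine all band-limited convolutions on two clouds.

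## 1 Introduction

Equivariant networks for 3D data are usually built from convolutions. The standard justification is that, under mild assumptions, every equivariant linear map between fields on a homogeneous space is a convolution [2, 3]. A point cloud is not a homogeneous space. It moves together with the signal, and a layer that is linear in the signal may depend on the cloud in a complicated way.

Poulenard, Ovsjanikov and Guibas [1] show that the layers of Tensor Field Networks (TFN) [4] and 3D steerable CNNs [5] are equivalent to $\mathrm{SE}(3)$ convolutions, on point clouds as well as on $\mathbb R^3$. They identify the band-limit as the main restriction of the TFN form. In their conclusion they leave open whether convolution accounts for all equivariant linear layers on point clouds.

For a single convolution the answer is no. The graph Laplacian

$$(\Delta_Xf)(x)=\sum_{y\in X\setminus\{x\}}\kappa(|x-y|)\,\big(f(x)-f(y)\big)\tag{1}$$

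is linear and equivariant, but its diagonal depends on the cloud $X$, whereas the diagonal of a convolution does not. On a cloud, however, a composition of convolutions need not be a convolution. The substantial question is therefore which layers are limits of such compositions, and at which band-limit.

We answer this for every band-limit above an absolute constant. The answer covers all clouds of distinct points, including lattices and symmetric shapes, where many distances coincide and a radial function cannot single out one neighbour.

## 2 Background and Overview

**Equivariant layers as convolutions.** The theorems of Kondor and Trivedi [2] and of Cohen, Geiger and Weiler [3] need a transitive action on the domain. Ibort, Jiménez-Vázquez and Pérez-Pardo [10] classify two-point kernels that respect partial symmetries, with applications to bounded planar domains. These results describe the solutions of an equivariance constraint. We describe the algebra that ordinary steerable convolutions generate on a cloud.

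**Universality of TFN.** Dym and Maron [6] prove that TFNs without non-linearities, applied to a constant input, approximate all continuous equivariant functions of the cloud. Their feature types grow with the degree of the approximating polynomial. Hordan, Derksen, Petrache and Dym [7] use degree bounds for invariant polynomials to bound the types that suffice to separate clouds. We approximate operators, so one network must be correct on every input signal.

**Symmetric inputs.** Joshi et al. [8] observe that low-order features lose the orientation of rotationally symmetric structures. Cen et al. [9] prove that outputs of certain types vanish on symmetric graphs. Our obstruction uses the same symmetry principle, applied to hidden features on an axis. The main work here is to prove that there is no other obstruction.

**Hidden symmetries (our contribution).** A network cannot break a linear symmetry that all of its layers share. By Kaplansky's Stone–Weierstrass theorem [11, 12], these symmetries are the only limitation of a linear network. We classify them by growing clusters on which a given symmetry is a linear combination of rigid motions. Each step joins nearest clusters, so the kissing number bounds the number of terms to be separated, as in the degree bound for Euclidean minimum spanning trees [14]. Polynomial interpolation on $\mathrm{SO}(3)$ separates these terms. No band-limit is lost from one step to the next, which makes the final constant independent of $n$.

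## 3 Convolution and linear layers on point clouds

A *cloud* is a finite non-empty subset of $\mathbb R^3$. A *compact family* $\mathcal X$ is a compact set of $n$-tuples of distinct points. The ordering serves only to write operators as matrices.

A *feature space of band-limit $L$* is a finite direct sum of real Wigner representations $D^\ell$ with $\ell\le L$. Write $D$ for the action on such a space, $R_g$ for the rotation part of $g\in\mathrm{SE}(3)$, and $D(g)=D(R_g)$. Motions act on fields by
$$(gf)(x)=D(g)f(g^{-1}x).$$
Fields on a cloud are extended by zero to $\mathbb R^3$ and carry the $\ell^2$ norm. Multiplication by the indicator of $X$ is written $1_X$.

**Definition 3.1 (Equivariant linear layer).** Fix input and output feature spaces. An *equivariant linear layer* assigns to each $n$-point cloud $X$ a linear map $T_X$ between fields on $X$, depending continuously on $X$, such that $T_{gX}\,g=g\,T_X$ for all $g\in\mathrm{SE}(3)$. It is *scalar* if its input and output have type $0$.

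**Definition 3.2 (Linear TFN).** A *kernel* is a continuous, compactly supported, matrix-valued function that is steerable:
$$K(Rx)=D_{\rm out}(R)K(x)D_{\rm in}(R)^{-1}.$$
It has *radius* $\rho\in(0,\infty]$ if it vanishes for $|x|\ge\rho$. Its convolution on $X$ is
$$K_Xf=1_X(K*f),\qquad (K*f)(y)=\sum_xK(y-x)f(x).$$
A *linear TFN of band-limit $L$* is a composition of convolutions on the same cloud, all of whose feature spaces have band-limit $L$. Depth and width are arbitrary.

These are TFN layers with free radial functions and no bias. By [1, Section 4.4], they can equally be read as $\mathrm{SE}(3)$ convolutions of features that are band-limited in the rotation variable.

**Definition 3.3 (Convolutional layer).** A layer $T$ is *$L$-convolutional on $\mathcal X$* if for every $\varepsilon>0$ there is a linear TFN $N$ of band-limit $L$ with
$$\sup_{X\in\mathcal X}\|T_X-N_X\|<\varepsilon.$$
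The radius is unrestricted unless stated otherwise.

## 4 Our contributions

Section 4.1 constructs symmetries of band-limited convolution that do not come from congruences. Section 4.2 shows that the list is complete. We then characterize the convolutional layers, find the sharp band-limit, and treat local kernels. All proofs are in Appendix B.

### 4.1 Trapped modes

Let $V=\bigoplus_{\ell=0}^L\mathbb C^{2\ell+1}$, and let $H_X$ be the space of $V$-valued fields on $X$.

**Definition 4.1 (Intertwiner).** An *intertwiner* from $X$ to $Y$ is a linear map $U:H_X\to H_Y$ with $UK_X=K_YU$ for every $\mathrm{End}(V)$-valued kernel $K$. For a *$\rho$-intertwiner*, we require this only for kernels of radius $\rho$.

Every *congruence*, meaning a motion $g$ with $gX=Y$, is an intertwiner. To find others, let $h$ be a rotation by $2\pi/m$ about a line $a$, with $m\ge2L+2$, and put

$$Q_h=\frac1m\sum_{L<k<m-L}\ \sum_{j=0}^{m-1}e^{-2\pi ijk/m}\,h^j.$$

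This operator projects onto the fields whose frequency around $a$ differs, modulo $m$, from each of $-L,\dots,L$. We call these fields *trapped*.

**Definition 4.2 (Axial match).** A pair $(g,h)$, with $g\in\mathrm{SE}(3)$ and $h$ as above, is an *axial match* from $X$ to $Y$ if $hX=X$ and $X\setminus a=(g^{-1}Y)\setminus a$.

**Lemma 4.1 (Trapped modes ignore the axis).** *For every $L\ge0$, trapped fields vanish on $a$. If $(g,h)$ is an axial match from $X$ to $Y$, then $gQ_h$ is an intertwiner from $X$ to $Y$.*

### 4.2 Hidden symmetries of band-limited convolution

**Theorem 4.1 (Classification of intertwiners).** *Let $L\ge720$ and let $X,Y$ be any two clouds. The intertwiners from $X$ to $Y$ are spanned by the congruences from $X$ to $Y$ and the maps $gQ_h$, where $(g,h)$ ranges over the axial matches from $X$ to $Y$.*

The constant is $12\cdot60$, the kissing number times the order of the icosahedral group. We have not optimized it.

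### 4.3 Which layers are convolutional

Intertwiners preserve types, so they act on every feature space of band-limit $L$, one summand at a time.

**Lemma 4.2 (Duality).** *Let $T$ be an equivariant linear layer with input and output types at most $L$, and let $\mathcal X$ be a compact family. Then $T$ is $L$-convolutional on $\mathcal X$ with kernels of radius $\rho$ if and only if $UT_X=T_YU$ for all $X,Y\in\mathcal X$ and all $\rho$-intertwiners $U$ from $X$ to $Y$.*

**Theorem 4.2 (Characterization of convolutional layers).** *Let $L\ge720$, and let $T$ and $\mathcal X$ be as in Lemma 4.2. Then $T$ is $L$-convolutional on $\mathcal X$ if and only if*
$$T_Y\,gQ_h=gQ_h\,T_X\tag{2}$$
*for every axial match $(g,h)$ between clouds $X,Y\in\mathcal X$.*

*In particular, suppose that no non-collinear cloud in $\mathcal X$ has a symmetry axis of order at least $2L+2$ through one of its points. Then every such $T$ is $L$-convolutional on $\mathcal X$.*

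Condition (2) says that the response of $T$ to a trapped field does not depend on where the points on the axis lie.

### 4.4 The sharp band-limit

Let $L^*(n)$ be the least $L$ such that every scalar equivariant linear layer on $n$-point clouds is $L$-convolutional on every compact family.

**Theorem 4.3 (Band-limit of scalar layers).** *Let $n\ge4$.*

1. *Let $\kappa$ be continuous on $(0,\infty)$ with $\kappa(r_1)\ne\kappa(r_2)$, and let $\Delta$ be the Laplacian (1). There are two $n$-point clouds $X,Y$ such that every linear TFN $N$ of band-limit $L<\lceil n/2\rceil-1$ satisfies*
$$\max\big(\|\Delta_X-N_X\|,\ \|\Delta_Y-N_Y\|\big)\ge\tfrac12|\kappa(r_1)-\kappa(r_2)|.$$
2. *We have $\lceil n/2\rceil-1\le L^*(n)\le n-1$, and*
$$L^*(n)=\lceil n/2\rceil-1\qquad\text{for }n\ge1441.$$

The two clouds are regular pyramids over the same base. By continuity, the lower bound also holds for the supremum over any set of clouds whose closure contains both. Such a set can consist entirely of asymmetric clouds.

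Dym and Maron [6] propose adding to the TFN layer a term that multiplies the feature at $x$ by a sum of filters over the other points. This is the kind of term that forms the diagonal of (1). Theorem 4.3 shows that, at a fixed band-limit and for large $n$, no number of ordinary convolutions can replace it.

### 4.5 Kernels of bounded radius

Call a cloud *$\rho$-connected* if the graph joining its points at distance less than $\rho$ is connected.

**Theorem 4.4 (Local kernels).** *Let $\rho\in(0,\infty]$ and $L\ge1$, and let $\mathcal X$ be a compact family of $\rho$-connected clouds. Assume one of the following.*

1. *For every $X\in\mathcal X$, each sphere of radius less than $\rho$ centred at a point of $X$ contains at most $L$ points of $X$.*
2. *For some integer $m\ge30$ we have $L\ge24m$, and no cloud in $\mathcal X$ contains a regular polygon with more than $m$ vertices.*

*Then every equivariant linear layer with input and output types at most $L$ is $L$-convolutional on $\mathcal X$ with kernels of radius $\rho$.*

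For example, $L=1$ suffices if no point has two neighbours at the same distance. For face-connected sets of unit voxels and $\rho$ slightly above $1$, the value $L=6$ suffices. Small pyramids show that the linear dependence on $m$ in case 2 is necessary.

## 5 Conclusion

For $L\ge720$ and unrestricted radius, compositions of convolutions approximate every equivariant linear layer of band-limit $L$, except those that let trapped modes detect points on a symmetry axis. This exception forces a band-limit of about $n/2$, already for graph Laplacians. The band-limit trade-off discussed in [1] thus affects even layers with scalar input and output.

Our results concern linear networks that keep the cloud fixed from layer to layer. The lower bound does not apply to networks with gating, attention or added points. The approximation theorems give no bounds on depth, width or weights. We leave open the best constant in Theorem 4.1 and the exact value of $L^*(n)$ for $n\le1440$.

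## A Background material

From now on $D=\bigoplus_{\ell\le L}D^\ell$ acts on $V$.

### A.1 Band-limited functions on SO(3)

Let $\mathcal P_L$ be the complex span of the entries of $D$. In terms of unit quaternions, $\mathcal P_L$ consists of the homogeneous polynomials of degree $2L$ on $\mathbb R^4$. It contains all polynomials of degree at most $L$ in the entries of $R$.

For a set $\Sigma$ of rotations or motions, put $\langle\Sigma\rangle=\operatorname{span}\{D(g):g\in\Sigma\}$. By Schur orthogonality,
$$\mathsf M:=\langle\mathrm{SO}(3)\rangle=\bigoplus_{\ell\le L}\mathrm{End}(\mathbb C^{2\ell+1}).$$
We identify $\mathsf M$ with the dual of $\mathcal P_L$: the matrix $W=\sum c_RD(R)$ acts by $W(F)=\sum c_RF(R)$. Then $W\in\langle\Sigma\rangle$ exactly when $W(F)=0$ for all $F$ vanishing on $\Sigma$.

A *circle* in $\mathrm{SO}(3)$ is a set $\Lambda(u,v)=\{R:Ru=v\}$, where $u,v$ are unit vectors. Its quaternions are the unit vectors of a 2-plane in $\mathbb R^4$. Two distinct circles therefore share at most one rotation.

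### A.2 Steerable kernels on a sphere

Let $\mathbf e=(0,0,1)$, and let $R_\theta$ be the rotations about $\mathbf e$. The steerable functions on the sphere of radius $r>0$ are
$$K(rB\mathbf e)=D(B)MD(B)^{-1},\qquad B\in\mathrm{SO}(3),\tag{3}$$
where $M$ commutes with every $D(R_\theta)$; see [3]. For $r<\rho$, each extends to a kernel of radius $\rho$ supported arbitrarily close to that sphere. In a finite identity that holds for all kernels, we may therefore keep only the terms at one distance.

Kernels supported near $0$ give the projections onto the types. Hence the entries $U(y,x)$ of a $\rho$-intertwiner lie in $\mathsf M$.

### A.3 Finite symmetric sets

A sphere of radius $r$ contains at most $12$ points with pairwise distances at least $r$ [13].

Call a cloud $C$ *homogeneous* if its symmetry group $\mathrm{Sym}(C)\subset\mathrm{SE}(3)$ is transitive on it. A *ring* is a homogeneous cloud with more than $60$ points.

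A ring lies on a sphere about its centroid, so it is not collinear and its symmetry group is finite. By the classification of finite rotation groups, this group is cyclic or dihedral, with a unique principal axis $a(C)$ of order $k>30$. The ring misses this axis, contains a regular $k$-gon, and has at most $2k$ points. We use the following fact.

**(R)** *Let $C$ be a ring and let $S$ be a sphere centred off $a(C)$. Every orbit of $\mathrm{Sym}(C)$ has at most $4$ points on $S$. If $x\notin a(C)$, then at most $4$ elements of $\mathrm{Sym}(C)$ send $x$ into $S$, and at most $2$ fix $x$.*

Indeed, the rotations about the axis have index at most $2$. Each coset moves an off-axis point injectively along a circle about the axis, and that circle meets $S$ at most twice. Orbits on the axis have at most $2$ points.

### A.4 The Stone–Weierstrass theorem for matrix functions

We use two published facts.

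1. If $\mathcal A$ is a unital $C^*$-subalgebra of $C(\mathcal X,\mathbb C^{N\times N})$, with $\mathcal X$ compact, then every irreducible representation of $\mathcal A$ is equivalent to a subrepresentation of a point evaluation. This is the extension theorem [12, 2.10.2] applied to matrix functions.
2. Let $\mathcal B\subset\mathcal A$ be $C^*$-algebras with the same unit, and suppose that all irreducible representations of $\mathcal A$ are finite-dimensional. If they remain irreducible on $\mathcal B$, and inequivalent ones remain inequivalent, then $\mathcal B=\mathcal A$. See [11] and [12, §11.1].

## B Proofs of theorems

### B.1 Proof of Lemma 4.1

At a point of $a$, the rotation $h$ acts on the value of a field by $D(h)$. The eigenvalues of $D(h)$ are $e^{2\pi ik/m}$ with $|k|\le L$, and $Q_h$ removes all of them. So $Q_hf$ vanishes on $a$ for every field $f$ on $\mathbb R^3$.

Put $X'=g^{-1}Y$. The operator $Q_h$ commutes with $1_X$ and with convolution. Since $X$ and $X'$ agree off $a$, we have $1_{X'}Q_h=1_XQ_h$. Thus $Q_h$ maps $H_X$ into $H_{X'}$, and
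$$K_{X'}Q_hf=1_{X'}Q_h(K*f)=1_XQ_h(K*f)=Q_hK_Xf.$$
Compose with the congruence $g$ from $X'$ to $Y$. ∎

### B.2 Two interpolation lemmas

In Sections B.2–B.5 we assume $L\ge1$.

**Lemma B.1 (Points and circles).**

*(a) The matrices $D(R)$ of at most $2L+1$ distinct rotations are linearly independent.*

*(b) Let $\Lambda_1,\dots,\Lambda_k$ be distinct circles, with $k\le2L+1$ and no three through one rotation. Let $N_i$ be the set of rotations where $\Lambda_i$ meets another of them. If $W_i\in\langle\Lambda_i\rangle$ and $\sum_iW_i=0$, then $W_i\in\langle N_i\rangle$ for every $i$. In particular, $W_i=0$ if $\Lambda_i$ meets no other circle.*

*Proof.* (a) A product of $2L$ linear forms on $\mathbb R^4$ can vanish at all of the rotations except a chosen one.

(b) Let $E_j$ be the plane of $\Lambda_j$, and let $F\in\mathcal P_L$ vanish on $N_1$. We show that $W_1(F)=0$. We may assume $F|_{E_1}\ne0$. This binary form is then a product of $2L$ complex linear forms.

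Assign a separate factor to each $j\ne1$, choosing one that vanishes on $E_1\cap E_j$. This is possible because $k-1\le2L$, and the non-zero intersections are distinct lines on which $F$ vanishes. Extend the factor assigned to $j$ to a linear form on $\mathbb R^4$ that vanishes on $E_j$. Extend the remaining factors arbitrarily.

The product $F'$ of these extensions equals $F$ on $\Lambda_1$ and vanishes on the other circles. Hence $W_1(F)=\sum_iW_i(F')=0$. ∎

**Lemma B.2 (One distance).** *Let $u_1,\dots,u_p$ be distinct unit vectors, and likewise $v_1,\dots,v_q$, with $0\le p,q\le2L+1$. Suppose that $A_i,B_j\in\mathsf M$ satisfy*
$$\sum_iA_iK(ru_i)=\sum_jK(rv_j)B_j$$
*for all steerable $K$ on the sphere of radius $r$. Then there are $W_{ij}\in\langle\Lambda(u_i,v_j)\rangle$ with*
$$A_i=\sum_jW_{ij},\qquad B_j=\sum_iW_{ij}.$$

*Proof.* Choose an orthonormal basis $(w_{\ell s})_{|s|\le\ell}$ of each type with $D(R_\theta)w_{\ell s}=e^{is\theta}w_{\ell s}$. For $|s|\le L$, let $\Pi_s$ project onto the span of the $w_{\ell s}$. It is a linear combination of the matrices $D(R_\theta)$.

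For each unit vector $u$, choose a rotation $R_u$ with $R_u\mathbf e=u$, and put
$$w_s(u)=D(R_u)\sum_{\ell=|s|}^Lw_{\ell s}.$$

For fixed $s$, the vectors $w_s(u_i)$ are independent. Indeed, a relation $\sum_i\alpha_iw_s(u_i)=0$, read type by type, gives $\sum_i\alpha_iD(R_{u_i})\Pi_s=0$. These terms lie in the spans of the disjoint circles $\Lambda(\mathbf e,u_i)$, so they vanish by Lemma B.1(b). The same argument applies to the $w_s(v_j)$.

Take $K(ru)=w_s(u)w_s(u)^*$, which has the form (3). The common value of the two sides has its columns in the span of the $w_s(v_j)$ and its rows in the span of the $w_s(u_i)^*$. It therefore equals $\sum_{ij}c^s_{ij}\,w_s(v_j)w_s(u_i)^*$ for some scalars $c^s_{ij}$. By independence,
$$A_iw_s(u_i)=\sum_jc^s_{ij}w_s(v_j),\qquad w_s(v_j)^*B_j=\sum_ic^s_{ij}w_s(u_i)^*.$$
Set
$$W_{ij}=D(R_{v_j})\Big(\sum_sc^s_{ij}\Pi_s\Big)D(R_{u_i})^{-1}\in\langle\Lambda(u_i,v_j)\rangle.$$
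The matrices $A_i$ and $\sum_jW_{ij}$ agree on every $w_s(u_i)$. Both preserve types, and the type components of these vectors form a basis of $V$. So the two matrices are equal. The same reasoning with rows gives $B_j=\sum_iW_{ij}$. ∎

### B.3 Gluing motions along edges

Let $U:H_X\to H_Y$ have entries in $\mathsf M$. Partitions of $X$ and $Y$ into *blocks* are *adapted* to $U$ if, for each block $C$ of $X$,
$$Uf=\sum_gc(C,g)\,gf\qquad(f\in H_C),\tag{4}$$
where the sum is finite and $c(C,g)\ne0$ only if $gC$ is a block of $Y$. The partitions into single points are adapted, since $\mathsf M=\langle\mathrm{SO}(3)\rangle$.

Consider undirected graphs on $X$ and $Y$ with coloured edges, where all edges of one colour have the same positive length. Two points may be joined in several colours. For a colour $\alpha$, let $K_X^\alpha$ have entries $K(x-x')$ on the edges of that colour and zero elsewhere. Define $K_Y^\alpha$ likewise.

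**Lemma B.3 (Gluing).** *Suppose that every point has at most $L$ edges of each colour. Suppose also that $UK_X^\alpha=K_Y^\alpha U$ for every colour $\alpha$ and every steerable $K$ on the corresponding sphere. Then the partitions into connected components are adapted to $U$.*

*Proof.* **Step 1: decomposition along an edge.** For edges $xx'$ and $yy'$ of the same colour, put
$$\Lambda(xx',yy')=\{g\in\mathrm{SE}(3):gx=y,\ gx'=y'\}.$$
Fix $(x,y)$, and identify the motions taking $x$ to $y$ with their rotation parts. Each of the sets above is then a circle.

A coloured edge $e=xx'$ at $x$ determines a family $\mathcal C_e$ of at most $L$ disjoint circles, obtained by varying $y'$. An edge $e=yy'$ at $y$ determines such a family by varying $x'$.

The $(y,x')$ entry of the hypothesis is
$$\sum_{x\sim x'}U(y,x)K(x-x')=\sum_{y'\sim y}K(y-y')U(y',x'),$$
where $\sim$ denotes adjacency in the given colour. Lemma B.2 gives matrices $W(xx',yy')\in\langle\Lambda(xx',yy')\rangle$ with
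$$U(y,x)=\sum_{y'\sim y}W(xx',yy'),\qquad U(y',x')=\sum_{x\sim x'}W(xx',yy').\tag{5}$$
Thus, for every edge $e$ at $x$ or at $y$, we have a decomposition
$$U(y,x)=\sum_{\Lambda\in\mathcal C_e}W_{e,\Lambda},\qquad W_{e,\Lambda}\in\langle\Lambda\rangle.$$
It is unique by Lemma B.1(b).

**Step 2: coefficients that do not depend on the edge.** For each such set $\Lambda\subset\mathrm{SE}(3)$ and each $W\in\langle\Lambda\rangle$, fix a function $\lambda_{\Lambda,W}$ on $\Lambda$, with as few non-zero values as possible, such that $\sum_g\lambda_{\Lambda,W}(g)D(g)=W$. At $(x,y)$, put
$$c_e=\sum_{\Lambda\in\mathcal C_e}\lambda_{\Lambda,W_{e,\Lambda}}.$$

We claim that $c_e=c_{e'}$ for any two edges at $x$ or $y$. The union $\mathcal C_e\cup\mathcal C_{e'}$ has at most $2L$ circles, with no three through one rotation. Apply Lemma B.1(b) to the difference of the two decompositions.

- A circle in both families meets no other circle. So $W_{e,\Lambda}=W_{e',\Lambda}$, and its contributions to $c_e$ and $c_{e'}$ agree.
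- On a circle in only one family, the matrix is a combination of the $D(g)$ at its crossing points, of which there are at most $L$. Its chosen function also has at most $L$ non-zero values. By Lemma B.1(a), the two combinations coincide.

Hence $c_e-c_{e'}$ is supported on crossing points, and $\sum_g(c_e-c_{e'})(g)D(g)=0$. The crossing points lie on the disjoint circles of $\mathcal C_e$, with at most $L$ on each. Lemma B.1(b), followed by (a), gives $c_e=c_{e'}$.

Call this common function $c_{xy}$. If neither $x$ nor $y$ has an edge, choose any finitely supported function representing $U(y,x)$. In all cases,
$$U(y,x)=\sum_{g:\,gx=y}c_{xy}(g)D(g).$$

**Step 3: propagation.** Suppose $c_{xy}(g)\ne0$, and let $xx'$ be an edge. Then $g$ lies on some $\Lambda=\Lambda(xx',yy')$, so $y'=gx'$ is adjacent to $y$. By (5), the same matrix is the $\Lambda$-component of $U(y,x)$ for the edge $xx'$ and of $U(y',x')$ for the edge $y'y$. Therefore $c_{x'y'}(g)=c_{xy}(g)$.

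Using an edge at $y$ instead shows that every neighbour of $y$ is the image under $g$ of a neighbour of $x$. So $g$ maps the component of $x$ onto the component of $y$, and its coefficient is constant along the component. This is (4). ∎

### B.4 Merging blocks

Blocks are counted in $X$ and $Y$ together.

**Lemma B.4 (Small blocks).** *Let $U$ be a $\rho$-intertwiner with adapted partitions whose blocks have at most $L/12$ points. If two blocks of the same cloud are at distance less than $\rho$, then there are adapted partitions with fewer blocks.*

*Proof.* Let $r<\rho$ be the least distance between two blocks of the same cloud, taken over both clouds. Give one colour to all pairs at distance $r$. This colour satisfies the identity in Lemma B.3 by Section A.2. A sphere of radius $r$ meets at most $12$ blocks of a cloud, so each point has at most $L$ edges of this colour.

For each length, give a further colour to the pairs of that length lying within a block. These colours satisfy the identity by (4), because each motion in (4) commutes with convolution and maps its block onto a block. Their degrees are less than $L$.

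Apply Lemma B.3. The components are unions of blocks, and at least two blocks have merged. ∎

The next lemma handles blocks of unbounded size. The difficulty is that a point on the axis of a ring is equidistant from many of its points. We remove such pairs with a polynomial factor.

**Lemma B.5 (Rings).** *Let $L\ge720$, and let $U$ be an intertwiner with adapted partitions all of whose blocks are rings. If $X$ or $Y$ has more than one block, then there are adapted partitions with fewer blocks.*

*Proof.* **Step 1: good pairs.** Two points in different blocks of one cloud form a *good pair* if neither lies on the axis of the other's block. Any two blocks of a cloud contain a good pair, since rings are not collinear. Let $r$ be the least length of a good pair in either cloud.

A given point forms good pairs of length $r$ with at most $60$ blocks. To see this, choose one partner in each such block. The partners lie on a sphere of radius $r$. Draw an arrow from each partner to the partners on the axis of its block. Out-degrees are at most $2$, so every subgraph has a vertex of degree at most $4$, and the graph is $5$-colourable. Two partners of the same colour form a good pair, so they are at least $r$ apart. Each colour therefore has at most $12$ partners.

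**Step 2: the intertwining identity.** Put $c(C,g)=0$ when $C$ is not a block of $X$. Fix a block $C$ of $X$, a block $C'$ of $Y$, and points $x\in C$, $y\in C'$. By (4) and steerability,
$$(UK_X)(y,x)=\sum_gc(g^{-1}C',g)\,K(y-gx)D(g),$$
$$(K_YU)(y,x)=\sum_gc(C,g)\,K(y-gx)D(g).$$
Write $d(g)=c(g^{-1}C',g)-c(C,g)$ and $Z=\{g:|y-gx|=r\}$. Then
$$\sum_{g\in Z}d(g)\,K(y-gx)D(g)=0\tag{6}$$
for every steerable $K$ on the sphere of radius $r$.

Call $g\in Z$ *good* if $gx\notin a(C')$ and $g^{-1}y\notin a(C)$. Let $G$ be the set of good $g$ with $d(g)\ne0$. For $g\in G$ we have $gC\ne C'$, since otherwise $d(g)=0$. So at least one of the following holds:

- $gC$ is a block of $Y$, and $(y,gx)$ is a good pair of length $r$;
- $g^{-1}C'$ is a block of $X$, and $(x,g^{-1}y)$ is a good pair of length $r$.

In each case Step 1 allows at most $60$ blocks, and (R) allows at most $4$ motions for each block. Hence $|G|\le480$.

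**Step 3: $G$ is empty.** Parametrize $Z$ by pairs of rotations $(A,B)$ through
$$R_g=BA^{-1},\qquad gx=y-rB\mathbf e,\qquad g^{-1}y=x+rA\mathbf e.$$
The pairs $(AR_\theta,BR_\theta)$ all give the same motion. For the kernel (3),
$$K(y-gx)D(g)=D(B)MD(A)^{-1}.$$

As $M$ ranges over all of $\mathrm{End}(V)$, the entries of the right-hand side span $\mathcal P_L\otimes\mathcal P_L$. Averaging over $\theta$ replaces $M$ by a matrix that commutes with every $D(R_\theta)$, and leaves functions on $Z$ unchanged. So (6) implies
$$\sum_{g\in Z}d(g)\psi(g)=0\tag{7}$$
for every function $\psi$ on $Z$ that is a polynomial of degree at most $L$ in the entries of each of $A$ and $B$.

Suppose $g_0\in G$, and take
$$\psi(g)=\operatorname{dist}\big(gx,a(C')\big)^2\,\operatorname{dist}\big(g^{-1}y,a(C)\big)^2\prod_{g_1\in G\setminus\{g_0\}}\Big(|gx-g_1x|^2+\|R_g-R_{g_1}\|_F^2\Big).$$
The first two factors together have degree at most $2$ in each of $A$ and $B$. Each remaining factor has degree at most $1$ in each, because $|B\mathbf e|$ and $\|R_g\|_F$ are constant. The total is at most $481\le L$.

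The function $\psi$ is positive at $g_0$ and vanishes at every other point of $Z$ where $d\ne0$. This contradicts (7). We conclude that
$$c(g^{-1}C',g)=c(C,g)\qquad\text{for every good }g\in Z.\tag{8}$$

**Step 4: merging.** Join two blocks when they contain a good pair of length $r$. Suppose $c(C_0,g)\ne0$.

If $C_0$ is joined to $C$ by a pair $(x_0,x)$, apply (8) with $C'=gC_0$ and $y=gx_0$. It gives $c(C,g)=c(C_0,g)$. So $gC$ is a block, and it is joined to $gC_0$.

If $gC_0$ is joined to $C'$ by a pair $(y_0,y)$, apply (8) with $C=C_0$ and $x=g^{-1}y_0$. It shows that $g^{-1}C'$ is a block, and this block is joined to $C_0$.

Thus $g$ maps the connected union of blocks containing $C_0$ onto the one containing $gC_0$, with a constant coefficient. These unions form adapted partitions with fewer blocks. ∎

### B.5 Proof of Theorem 4.1

The listed maps are intertwiners by Lemma 4.1. Conversely, let $U$ be an intertwiner.

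**Step 1: pieces.** Join $x\in X$ to $y\in Y$ when $U(y,x)\ne0$. Call the components $(X_i,Y_i)$ of this bipartite graph the *pieces*. An isolated point is a piece with one side empty. Since $U1_{X_i}=1_{Y_i}U$, we have
$$U\,1_{X_i}K_X1_{X_j}=1_{Y_i}K_Y1_{Y_j}\,U.\tag{9}$$
In particular, $U$ restricts to an intertwiner on each piece.

For a piece with both sides non-empty, choose adapted partitions with the fewest blocks. Whenever $U(y,x)\ne0$, some motion takes $x$ to $y$ and the block of $x$ onto the block of $y$. Composing these motions and their inverses along paths shows that all blocks of the piece are congruent and homogeneous.

They therefore all have at most $60$ points, or are all rings. By Lemma B.4 or Lemma B.5, each side is a single block. So $X_i$ and $Y_i$ are homogeneous, and $U$ acts on $H_{X_i}$ as a combination of congruences from $X_i$ to $Y_i$.

**Step 2: all pieces small.** Suppose that every $X_i$ and $Y_i$ has at most $60$ points. Colour each pair of points in a cloud by its length and the unordered pair of pieces containing its ends. By (9), Lemma B.3 applies. Both graphs are complete, so $U$ is a combination of congruences from $X$ to $Y$.

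**Step 3: one ring determines $U$.** Otherwise we may assume that $X_1$ and $Y_1$ are rings, with axes $a$ and $a'$. On $H_{X_1}$ we have $U=c$, where
$$c=\sum_{g:\,gX_1=Y_1}c_g\,g.$$
The operator $c$ acts on all fields on $\mathbb R^3$. We claim that $U=c$ on all of $H_X$.

Let $x\in X_j$ with $j\ne1$, and let $f$ be supported at $x$. Then
$$1_{Y_1}(K*Uf)=U1_{X_1}(K*f)=c\,1_{X_1}(K*f)=1_{Y_1}(K*cf).$$
Put
$$F(z)=U(z,x)-\sum_{g:\,gx=z}c_gD(g)\in\mathsf M,$$
where $U(z,x)=0$ for $z\notin Y$. We have shown that $\sum_zK(y-z)F(z)=0$ for all $y\in Y_1$ and all kernels $K$.

The support of $F$ lies in the union of $Y_j$ and one orbit of $\mathrm{Sym}(Y_1)$. Both are disjoint from $Y_1$. Choose $y\in Y_1$, off the axis of $Y_j$ if $Y_j$ is a ring. By (R), each sphere about $y$ contains at most $60+4$ points of the support. Lemma B.2 with $p=0$ gives $F=0$, which proves the claim.

The adjoint $U^*$ is an intertwiner from $Y$ to $X$, because the adjoint of $K_X$ is the convolution with kernel $K(-x)^*$. It has the same pieces. The same argument gives $U^*=\sum_g\overline{c_g}\,g^{-1}$ on $H_Y$.

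Since $U$ takes values in $H_Y$ and $U^*$ takes values in $H_X$, we obtain
$$\sum_{g:\,gx=z}c_gD(g)=0\qquad\text{whenever exactly one of }x\in X,\ z\in Y\text{ holds}.\tag{10}$$

**Step 4: points off the axis.** If $x\notin a$, the sum in (10) has at most two terms by (R). Their rotation parts are distinct, so their coefficients vanish by Lemma B.1(a). Hence every $g$ with $c_g\ne0$ maps $X\setminus a$ onto $Y\setminus a'$.

**Step 5: points on the axis.** The rotations about $a$ that preserve $X\setminus a$ form a finite cyclic group. Let $h$ be its generator of angle $2\pi/m$. It also preserves $X$.

Every motion in $c$ maps $a$ onto $a'$, and the centroid of $X_1$ to that of $Y_1$. Its restriction to $a$ is therefore one of two isometries. Split $c=c_++c_-$ accordingly. We treat $c_+$; the other part is handled in the same way.

If $c_+\ne0$, choose a motion $g$ that occurs in it. By Step 4, $c_+=gP(h)$ for some polynomial $P$. If $gX=Y$, this is a combination of congruences.

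Otherwise there is $x\in a$ for which exactly one of $x\in X$ and $gx\in Y$ holds. Extend $D$ linearly to combinations of motions. Then (10) gives either $D(c_+)=0$ or $D(c_+)+D(c_-)=0$. The rotation parts in $c_+$ and $c_-$ send the direction of $a$ to opposite vectors, so they lie on disjoint circles. By Lemma B.1(b), $D(c_+)=0$ in both cases.

Thus $P(e^{2\pi ik/m})=0$ for all $|k|\le L$. If $m\le2L+1$, this forces $P(h)=0$. If $m\ge2L+2$, it gives $P(h)=P(h)Q_h$. In that case $c_+$ is a combination of the maps $gh^jQ_h$, and each $(gh^j,h)$ is an axial match. ∎

### B.6 Proof of Lemma 4.2

Every linear TFN respects the intertwiners, and so does every limit of linear TFNs.

For the converse, it is enough to approximate the part of $T$ between one irreducible input summand and one irreducible output summand. We may therefore regard $T$ as an element of $C(\mathcal X,\mathbb C^{N\times N})$, with $N=n\dim V$.

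Let $\mathcal B$ be the closed complex algebra generated by the functions $X\mapsto K_X$, for kernels of radius $\rho$. It is closed under adjoints. It contains the identity, because distances between distinct points are bounded below on $\mathcal X$.

Let $\mathcal A$ consist of the continuous functions $S$ with $US_X=S_YU$ for all $\rho$-intertwiners between clouds of $\mathcal X$. Adjoints of $\rho$-intertwiners are $\rho$-intertwiners, so $\mathcal A$ is a $C^*$-algebra. It contains $\mathcal B$ and $T$.

By Section A.4(1), any two irreducible representations of $\mathcal A$ can be realized on invariant subspaces of some $H_X$ and $H_Y$. A map between these subspaces that commutes with $\mathcal B$ extends, by zero on the orthogonal complement, to a $\rho$-intertwiner. It therefore commutes with $\mathcal A$. By Schur's lemma, irreducibility and inequivalence both persist on $\mathcal B$. Section A.4(2) gives $\mathcal B=\mathcal A$.

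So $T$ is a uniform limit of sums of products of convolutions. The real and imaginary parts of a kernel are steerable, so taking real parts gives approximations with real kernels. A sum of products is a linear TFN: run the products in parallel channels, pad them with identity layers, and add the outputs. ∎

### B.7 Proof of Theorem 4.2

An equivariant layer respects all congruences. The first assertion thus follows from Lemma 4.2 and Theorem 4.1.

For the second, let $(g,h)$ be an axial match from $X$ to $Y$, with axis $a$. If $X$ is collinear, then $X\subset a$, so both sides of (2) vanish. Otherwise $X\cap a=\emptyset$ by hypothesis. Since $|X|=|Y|$, we then have $gX=Y$. So $gQ_h$ is a combination of congruences, and (2) holds. ∎

### B.8 Proof of Theorem 4.3

(1) Put $m=n-1$. The assumption on $L$ gives $m\ge2L+2$. Take a regular $m$-gon $x_0,\dots,x_{m-1}$ of circumradius less than $\min(r_1,r_2)$. Obtain $X$ and $Y$ by adding an apex on its axis, at distance $r_1$ and $r_2$ respectively from the vertices. If $h$ rotates the polygon by one step, then $(\mathrm{id},h)$ is an axial match from $X$ to $Y$.

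Let $f(x_j)=\cos\big(2\pi(L+1)j/m\big)$, and let $f=0$ elsewhere. Then $f\ne0$ and $Q_hf=f$. Lemma 4.1 and the equivariance of $N$ give
$$N_Yf=Q_hN_Xf=N_XQ_hf=N_Xf.$$

Both $\Delta_Xf$ and $\Delta_Yf$ vanish off the polygon, because $\sum_jf(x_j)=0$. On the polygon they differ only in the term from the apex. Hence
$$\Delta_Xf-\Delta_Yf=\big(\kappa(r_1)-\kappa(r_2)\big)f.$$
The triangle inequality proves the bound.

(2) The lower bound follows from (1). The bound $L^*(n)\le n-1$ is case 1 of Theorem 4.4 with $\rho=\infty$, proved below.

For $n\ge1441$, put $L=\lceil n/2\rceil-1$. Then $L\ge720$ and $2L+2\ge n$. A non-collinear cloud with a symmetry axis of order at least $2L+2$ has at least $n$ points off that axis. If it has $n$ points in total, none lies on the axis. Theorem 4.2 applies. ∎

### B.9 Proof of Theorem 4.4

By Lemma 4.2, it suffices to show that every $\rho$-intertwiner $U$ between clouds $X,Y\in\mathcal X$ is a combination of congruences.

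In case 1, colour the pairs at distance less than $\rho$ by their lengths. Both graphs are connected, and Lemma B.3 gives the result.

In case 2, split $U$ into pieces as in Section B.5. Identity (9) holds for kernels of radius $\rho$. In each piece, choose adapted partitions with the fewest blocks, counting an isolated point as one block. As before, the blocks are homogeneous. By Section A.3, each has at most
$$\max(60,2m)=2m\le L/12$$
points.

By Lemma B.4, distinct blocks of one $X_i$, or of one $Y_i$, are at distance at least $\rho$. A sphere of radius less than $\rho$ therefore meets at most $12$ of them. So it contains at most $L$ points of each $X_i$ and each $Y_i$.

Colour every pair at distance less than $\rho$ by its length and the unordered pair of pieces containing its ends. Each point has at most $L$ edges of each colour, and (9) gives the required identities. Both graphs are connected. Lemma B.3 shows that $U$ is a combination of congruences from $X$ to $Y$. ∎
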